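# Stochastic Extragradient with Random Reshuffling: A Short Convergence Proof for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Extragradient with Random Reshuffling (SEG-RR) solves finite-sum variational inequality problems (VIPs) by visiting the components in a random order. For a strongly monotone average of $n$ Lipschitz operators, the main theorem of Emmanouilidis, Vidal and Loizou (2024) gives linear convergence to a neighborhood of the solution, and the rate $\tilde{\mathcal O}(1/(nK^2))$ for a large number $K$ of epochs. Their proof uses seven auxiliary results. We give a self-contained proof of about one page, built from one covariance computation and two applications of the triangle inequality. It allows larger step sizes, improves the constants, and applies unchanged when the data are shuffled only once. We also show that the affine and monotone theorems of the same paper are false as stated.

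## 1 Introduction

Adversarial training, robust learning and many other min-max problems in machine learning lead to an unconstrained finite-sum VIP. Given operators $F_1,\dots,F_n:\mathbb R^d\to\mathbb R^d$, one seeks $z^*$ with

$$F(z^*)=\frac1n\sum_{i=1}^nF_i(z^*)=0. \tag{1}$$

A standard approach is to run the extragradient method (Korpelevich, 1976) on one component at a time. SEG-RR starts from a fixed point $z_0^0=z_0$. In epoch $k$ it draws a uniform permutation $\pi^k=(\pi^k_0,\dots,\pi^k_{n-1})$ of $\{1,\dots,n\}$ and computes

$$\bar z_i^k=z_i^k-\gamma_2F_{\pi_i^k}(z_i^k),\qquad z_{i+1}^k=z_i^k-\gamma_1F_{\pi_i^k}(\bar z_i^k),\qquad 0\le i<n. \tag{SEG-RR}$$

The next epoch starts at $z_0^{k+1}=z_n^k$. Shuffle Once SEG (SEG-SO) reuses one uniform permutation in all epochs, and Incremental Extragradient (IEG) uses a fixed order.

On strongly monotone problems, sampling with replacement gives mean squared error $\tilde{\mathcal O}(1/(nK))$ after $nK$ steps (Gorbunov et al., 2022). Emmanouilidis, Vidal and Loizou (2024), henceforth EVL, obtained $\tilde{\mathcal O}(1/(nK^2))$ for SEG-RR in their Theorem 2.1. A recent survey lists this as the best known bound for the method (Emmanouilidis, 2027). EVL compare each epoch with a full extragradient step and estimate the squared errors conditionally on the past, using two propositions and five lemmas.

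The closest other analysis is that of Das et al. (2022) for gradient descent-ascent and the proximal point method. They linearize the components around $z^*$, then bound the resulting epoch matrix and a matrix-weighted noise term. Emmanouilidis et al. (2026, Theorem 4.1) state a bound of the same form as ours for a perturbed reshuffling method without extrapolation. Li (2026, Theorem 3.6) treats minimization through an invariant ball and conditional moment estimates. Other work on shuffled extragradient assumes more: Lipschitz Jacobians in Chae et al. (2024), and strongly monotone components in Medyakov et al. (2025). This leads us to ask:

> *Can the guarantee for SEG-RR be proved directly, without conditioning, linearization or extra assumptions?*

### 1.1 Preliminaries

**Definition 1.1 (Lipschitz operator).** $F_i$ is $L_i$-Lipschitz if $\|F_i(u)-F_i(v)\|\le L_i\|u-v\|$ for all $u,v$.

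**Definition 1.2 (Strongly monotone operator).** $F$ is $\mu$-strongly monotone, with $\mu>0$, if $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$. It is monotone if this holds with $\mu=0$.

We write

$$L=\max_iL_i,\qquad \kappa=\frac L\mu,\qquad \sigma_*^2=\frac1n\sum_{i=1}^n\|F_i(z^*)\|^2.$$

Our $L$ is the $L_{max}$ of EVL. The average $F$ is $L$-Lipschitz, so $\kappa\ge1$. The solution $z^*$ exists and is unique because $z\mapsto z-(\mu/L^2)F(z)$ is a contraction. The components need not be monotone.

**On the result of EVL.** Put

$$\bar\gamma=\frac{\mu}{10L^2\sqrt{10n^2+2n+54}}.$$

Theorem 2.1 of EVL has two parts. First, for $\gamma_2=2\gamma_1$ and $\gamma_1\le\bar\gamma$,

$$\mathbb E\|z_0^k-z^*\|^2\le\Big(1-\frac{\gamma_1n\mu}{4}\Big)^k\|z_0-z^*\|^2+96\kappa^2\big[(25+n)\gamma_1^2+\gamma_2^2\big]\sigma_*^2. \tag{2}$$

Second, for

$$\gamma_2=2\gamma_1,\qquad \gamma_1=\min\Big\{\bar\gamma,\ \frac{4\log(\sqrt nK)}{\mu nK}\Big\}, \tag{3}$$

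the mean squared error after $K$ epochs is $\tilde{\mathcal O}\big(e^{-cK/\kappa^2}+1/(nK^2)\big)$. Here $c>0$ is an absolute constant. EVL suppress it in the last line of their proof and in their statement. It cannot be taken equal to $1$ (Appendix D.3).

### 1.2 Main Contributions

1. **A short proof for strongly monotone VIPs.** We prove both parts of this theorem under the original assumptions, in the stronger form shown in Table 1. The whole argument is in Appendices A and B.

2. **Other without-replacement samplings.** The proof uses no independence between epochs, so it covers SEG-SO as it stands. Changing one line covers IEG.

3. **Affine and monotone VIPs.** The other two theorems in Section 2 of EVL cannot be reproved. We give a counterexample to each.

| Analysis | Step sizes | Factor per epoch | Neighborhood divided by $\kappa^2\sigma_*^2$ | Auxiliary results |
|---|---|---|---|---|
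| EVL | $\gamma_2=2\gamma_1$, $\gamma_1\le\bar\gamma$ | $1-\gamma_1n\mu/4$ | $96[(25+n)\gamma_1^2+\gamma_2^2]$ | 7 |
| This paper | $n\gamma_1+\gamma_2\le\mu/(4L^2)$ | $1-\gamma_1n\mu/2$ | $8(n\gamma_1^2+\gamma_2^2)$ | 1 |

*Table 1: Guarantees for SEG-RR on strongly monotone VIPs.*

## 2 Convergence Analysis

### 2.1 Overview of Proof Techniques

Several ingredients come from earlier work. Viewing an epoch as a perturbed full-batch step is standard (Ahn et al., 2020; Gürbüzbalaban et al., 2021; EVL). Measuring the sampling noise at $z^*$ is how Mishchenko et al. (2020) and Das et al. (2022) treat reshuffling and shuffling once together. Bounding the movement within an epoch in terms of itself appears, for sums of squares, in Mishchenko et al. (2020) and in EVL.

The simplification comes from three choices.

- **Use the unconditional root-mean-square norm, and square only at the end.** Errors then add with coefficient one. There are no Young inequalities to tune and no conditional expectations.
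- **Use one radius for all $2n$ query points of an epoch.** Both $z_i^k$ and $\bar z_i^k$ equal $z_0^k$ minus a nonnegative combination of operator values, of total weight at most $n\gamma_1+\gamma_2$. One estimate therefore handles both. It replaces Proposition A.2 and Lemmas A.3–A.5 of EVL.
- **Compare the epoch with the forward step $z-n\gamma_1F(z)$.** The radius already accounts for extrapolation. No analysis of deterministic extragradient is needed, which removes Lemma B.1 of EVL and the step-size calculation in their Lemma B.2.

Let $r_k$ be the root-mean-square distance from $z_0^k$ to $z^*$, and let $\Delta$ be the radius. With $h=n\gamma_1$ and $\nu^2=(n\gamma_1^2+\gamma_2^2)\sigma_*^2$, the proof consists of two linear inequalities:

$$\Delta\le(h+\gamma_2)L(r_k+\Delta)+\nu,\qquad r_{k+1}\le\Big(1-\frac78h\mu\Big)r_k+hL\Delta.$$

### 2.2 Strongly Monotone VIPs

**Theorem 2.1.** *Let $F$ be $\mu$-strongly monotone and let each $F_i$ be $L_i$-Lipschitz.*

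1. *If $\gamma_1,\gamma_2\ge0$ and $n\gamma_1+\gamma_2\le\mu/(4L^2)$, then for every $k\ge0$ SEG-RR satisfies*

$$\mathbb E\|z_0^k-z^*\|^2\le\Big(1-\frac{\gamma_1n\mu}{2}\Big)^k\|z_0-z^*\|^2+8\kappa^2(n\gamma_1^2+\gamma_2^2)\sigma_*^2. \tag{4}$$

2. *For every $K\ge1$, the step sizes (3) give*

$$\mathbb E\|z_0^K-z^*\|^2\le\Big(e^{-\bar\gamma n\mu K/2}+\frac1{nK^2}\Big)\|z_0-z^*\|^2+\frac{640\kappa^2\sigma_*^2\log^2(\sqrt nK)}{\mu^2nK^2}, \tag{5}$$

*where $\bar\gamma n\mu/2\ge1/(163\kappa^2)$.*

This contains the theorem of EVL. Since $(n+2)^2\le10n^2+2n+54$, their step sizes satisfy

$$n\gamma_1+\gamma_2\le(n+2)\bar\gamma\le\frac{\mu}{10L^2}. \tag{6}$$

So (4) applies, and each of its terms is at most the corresponding term of (2). Inequality (5) is their second part with explicit constants.

The better contraction factor matters for the second part. At $\gamma_1=4\log(\sqrt nK)/(\mu nK)$, substitution in (2) gives only $e^{-\gamma_1n\mu K/4}=1/(\sqrt nK)$, although EVL use $1/(nK^2)$ at this point. The factor in (4) gives exactly $1/(nK^2)$.

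### 2.3 Affine and Monotone Operators

Theorem 2.2 of EVL asserts a similar contraction for monotone affine components, with the smallest nonzero eigenvalue in place of $\mu$. Their Theorem 2.3 asserts an $\mathcal O(1/\sqrt{nK})$ bound on a weighted average of $\mathbb E\|F(z_0^k)\|^2$ for monotone $F$.

**Proposition 2.2.** *Theorems 2.2 and 2.3 of EVL fail for every $n$, even with identical linear components and $\sigma_*=0$.*

The examples are in Appendix D and play no role in the proof of Theorem 2.1. Chae et al. (2024) had already questioned a version of the monotone result. Their Theorem 4.1 shows that SEG-RR can diverge on a monotone problem.

## 3 Conclusion

The strongly monotone guarantee for SEG-RR follows from three facts: a short forward step contracts, the query points of an epoch stay close to its start, and samples drawn without replacement are negatively correlated. In the root-mean-square norm these combine linearly. Like the proof of EVL, ours needs $\gamma_1=\mathcal O(\mu/(nL^2))$, so it does not settle their question about a better dependence on $\kappa$.

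---

# Supplementary Material

Appendices A and B prove Theorem 2.1. Appendix C treats SEG-SO and IEG, and Appendix D gives the counterexamples.

## A Preparatory Results

### A.1 Notation

For a random vector $X$, let $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$, with the expectation taken over the whole run. Every random vector below takes finitely many values, so these norms are finite. They obey the triangle inequality (Minkowski).

The Lipschitz condition holds for each outcome. Hence, for any random index $I$ and random points $U,V$, however dependent,

$$\|F_I(U)-F_I(V)\|_{\rm rms}\le L\|U-V\|_{\rm rms}. \tag{7}$$

### A.2 Proposition about Random Reshuffling

The following covariance computation is classical; see Mishchenko et al. (2020, Lemma 1).

**Proposition A.1.** *For a uniform permutation $\pi$ and fixed numbers $a_0,\dots,a_{n-1}\ge0$,*

$$\mathbb E\Big\|\sum_ja_jF_{\pi_j}(z^*)\Big\|^2\le\sigma_*^2\sum_ja_j^2.$$

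*Proof.* Expand the square. The diagonal terms give the right-hand side. For $j\ne l$, the pair $(\pi_j,\pi_l)$ is uniform over ordered pairs of distinct indices. Since $F(z^*)=0$,

$$\mathbb E\langle F_{\pi_j}(z^*),F_{\pi_l}(z^*)\rangle=\frac{\|nF(z^*)\|^2-n\sigma_*^2}{n(n-1)}\le0.\qquad\blacksquare$$

## B Proof of Theorem 2.1

### B.1 Proof of Inequality (4)

Put

$$h=n\gamma_1,\qquad \nu=\sigma_*\sqrt{n\gamma_1^2+\gamma_2^2},\qquad r_k=\|z_0^k-z^*\|_{\rm rms}.$$

The step-size condition gives $(h+\gamma_2)L\le\frac1{4\kappa}\le\frac14$. Fix an epoch $k$ and write $x=z_0^k$ and $\pi=\pi^k$. Define its radius as

$$\Delta=\max_{0\le i<n}\max\big\{\|z_i^k-x\|_{\rm rms},\ \|\bar z_i^k-x\|_{\rm rms}\big\}.$$

**Step 1: the radius.** Let $w$ be $z_i^k$ or $\bar z_i^k$, and put $\theta=0$ or $\theta=\gamma_2$ respectively. By the update rule,

$$x-w=\gamma_1\sum_{j<i}F_{\pi_j}(\bar z_j^k)+\theta F_{\pi_i}(z_i^k).$$

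Replace every argument on the right by $z^*$. Each argument is within rms distance $r_k+\Delta$ of $z^*$, and the weights sum to at most $h+\gamma_2$. So (7) and the triangle inequality give

$$\|x-w\|_{\rm rms}\le(h+\gamma_2)L(r_k+\Delta)+\Big\|\gamma_1\sum_{j<i}F_{\pi_j}(z^*)+\theta F_{\pi_i}(z^*)\Big\|_{\rm rms}.$$

The last term is at most $\nu$ by Proposition A.1. Maximizing over $w$ yields $\Delta\le\frac{r_k}{4\kappa}+\frac\Delta4+\nu$, that is,

$$L\Delta\le\frac{\mu r_k+4L\nu}{3}. \tag{8}$$

**Step 2: the epoch.** Each component is used once, so $\gamma_1\sum_iF_{\pi_i}(x)=hF(x)$. Therefore

$$z_0^{k+1}-z^*=\big(x-hF(x)-z^*\big)-\gamma_1\sum_{i=0}^{n-1}\big(F_{\pi_i}(\bar z_i^k)-F_{\pi_i}(x)\big).$$

By (7), the second term has rms norm at most $hL\Delta$. For the first, use strong monotonicity, $\|F(x)\|\le L\|x-z^*\|$ and $h^2L^2\le h\mu/4$:

$$\|x-hF(x)-z^*\|^2\le(1-2h\mu+h^2L^2)\|x-z^*\|^2\le\Big(1-\frac78h\mu\Big)^2\|x-z^*\|^2.$$

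Note that $h\mu\le\frac14$. The triangle inequality, (8) and $\frac78-\frac13\ge\frac12$ now give

$$r_{k+1}\le\Big(1-\frac78h\mu\Big)r_k+hL\Delta\le\Big(1-\frac{h\mu}2\Big)r_k+\frac{h\mu}2\cdot\frac{8\kappa\nu}3.$$

**Step 3: squaring.** The last expression is a convex combination of $r_k$ and $8\kappa\nu/3$. By convexity of the square and $(8/3)^2\le8$,

$$r_{k+1}^2\le\Big(1-\frac{h\mu}2\Big)r_k^2+\frac{h\mu}2\cdot8\kappa^2\nu^2.$$

By induction, $r_k^2\le(1-h\mu/2)^kr_0^2+8\kappa^2\nu^2$, which is (4). $\blacksquare$

### B.2 Proof of Inequality (5)

By (6), inequality (4) applies to the step sizes (3). Since $\gamma_1$ equals one of the two entries of the minimum,

$$\Big(1-\frac{\gamma_1n\mu}2\Big)^K\le e^{-\gamma_1n\mu K/2}\le e^{-\bar\gamma n\mu K/2}+\frac1{nK^2}.$$

Since $\gamma_1$ is at most the second entry,

$$8(n\gamma_1^2+\gamma_2^2)=8(n+4)\gamma_1^2\le40n\gamma_1^2\le\frac{640\log^2(\sqrt nK)}{\mu^2nK^2}.$$

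Finally, $10n^2+2n+54\le66n^2$ gives $\bar\gamma n\mu/2\ge1/(20\sqrt{66}\,\kappa^2)\ge1/(163\kappa^2)$. $\blacksquare$

## C Further Convergence Guarantees

**Corollary C.1.** *Theorem 2.1 holds unchanged for SEG-SO. For any fixed sequence of permutations, and in particular for IEG, it holds without expectations and with $n\sigma_*^2$ in place of $\sigma_*^2$.*

*Proof.* The law of the permutations entered only through Proposition A.1. That proposition needs each $\pi^k$ to be uniform on its own, which is true for SEG-SO. For a fixed sequence, replace it by the Cauchy–Schwarz bound

$$\Big\|\sum_ja_jF_{\pi_j}(z^*)\Big\|^2\le n\sigma_*^2\sum_ja_j^2.\qquad\blacksquare$$

## D Counterexamples

In all three examples the components are identical, $L=1$, the unique solution is $z^*=0$, and $\sigma_*=0$. We take $z_0\ne0$. The first two examples prove Proposition 2.2.

### D.1 Affine Case

Let $F_i(z)=Qz$ on $\mathbb R^3$, where $Q=\operatorname{diag}(J,1)$ and $J$ is the planar rotation by a right angle. This operator is monotone. All its eigenvalues have modulus $1$ and its only real eigenvalue is $1$, so the parameter $\lambda^+_{min}(Q)$ of EVL equals $1$.

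For $\gamma_2=4\gamma_1$ and $0<\gamma_1\le1/(2\sqrt{120}\,n)$, their Theorem 2.2 asserts

$$\|z_0^1\|^2\le(1-n\gamma_1/2)\|z_0\|^2.$$

Take $z_0$ in the plane of the rotation. Each step applies $(1-4\gamma_1^2)I-\gamma_1J$, which multiplies the squared norm by $1-7\gamma_1^2+16\gamma_1^4$. By Bernoulli's inequality,

$$\|z_0^K\|^2\ge(1-7nK\gamma_1^2)\|z_0\|^2.$$

At $K=1$ this contradicts the assertion, because $\gamma_1<1/14$. With their tuned step size $\gamma_1\le2\log(\sqrt nK)/(nK)$, the lower bound tends to $\|z_0\|^2$ as $K\to\infty$. So the claimed rate $\tilde{\mathcal O}(1/(nK^2))$ fails too.

### D.2 Monotone Case

Let $F_i(z)=z$ and $\gamma_2=n^{-3/4}K^{-1/4}$. Both parts of Theorem 2.3 of EVL then bound a convex combination of the values $\|z_0^k\|^2$, $k<K$, by $24\|z_0\|^2/\sqrt{nK}$.

The step-size condition of that theorem implies $\gamma_1\le1/(2nK)$. Each step multiplies the iterate by $1-\gamma_1(1-\gamma_2)\ge1-\gamma_1$, so for all $k\le K$,

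$$\|z_0^k\|\ge(1-nK\gamma_1)\|z_0\|\ge\tfrac12\|z_0\|.$$

Every such convex combination is therefore at least $\|z_0\|^2/4$. This contradicts the bound once $nK>96^2$. $\blacksquare$

### D.3 The Constant in the Exponent

Let $F_i(z)=z$ again, so that $\kappa=1$, and use the step sizes (3). Then $n\gamma_1\le1/31$, and

$$\|z_0^K\|^2\ge(1-n\gamma_1)^{2K}\|z_0\|^2\ge e^{-K/15}\|z_0\|^2.$$

For $K=\lceil\log n\rceil$ and large $n$, this lower bound has order $n^{-1/15}$, whereas $e^{-K}+1/(nK^2)\le2/n$. The exponential term in Theorem 2.1 of EVL must therefore be read with an absolute constant in the exponent, as in their proof and in (5).
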